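# Mode-Target Games with Overlapping Modes: Exact memory and a complexity trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode-Target (MT) games can be solved in polynomial time, with memoryless controllers, provided that no two modes are ever active together. We replace this assumption by an arbitrary list of the sets of modes that may be active together. The worst-case memory of a controller is then exactly a number $N$ that counts maximal chains of intersections of these sets. For every class of lists closed under renaming modes and deleting modes or sets, solving MT games is in P, NP-complete, or PSPACE-complete, and two combinatorial parameters decide which. With one target per mode, the problem either reduces to parity games or is coNP-complete. Games with one target per mode can be solved in time $N$ times a quasi-polynomial. Under the randomized Strong Exponential Time Hypothesis, the exponent of $N$ cannot be lowered along any polynomial-time constructible sequence of lists whose $r$-th member has $N=2^{r+o(r)}$.

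## 1. Introduction

Synthesizing a controller from a temporal specification is practical only when the specification has structure that an algorithm can exploit. The GR(1) fragment [2] obtains this structure from the syntax of the formula. The Mode-Target (MT) games of Balkan, Vardi and Tabuada [1] obtain part of it from the plant. An MT formula requires a system that remains in a mode to settle in one of the targets of that mode. The polynomial algorithm and the memoryless controllers of [1] rest on a further assumption, namely that the modes are mutually exclusive.

This assumption is easily lost. It fails when two subsystems with their own modes share a plant, when modes have submodes, and when operating regions share a boundary. If it is simply dropped, the known results are negative. With one target per mode, MT formulas are Streett conditions. Their games are coNP-complete [10] and can require $m!$ memory states for $m$ modes [12]. With several targets, MT formulas are Emerson–Lei conditions in conjunctive normal form, and PSPACE-hardness follows from [13]. The algorithms of [11, 16] for Streett games have a factor $m!$ in their running time, and a factor $2^{\Omega(m\log m)}$ is unavoidable under the Exponential Time Hypothesis [6]. Hardness is also known for the particular overlaps that arise from conjunctions of parity conditions [6, 7].

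Each of these lower bounds chooses the overlaps that suit its reduction. A designer is instead handed the overlaps by the application. We therefore ask: *given the combinations of modes that can occur, how much memory does a controller need, and how hard is it to decide whether one exists?* To our knowledge, this question has not been studied. We call the list of combinations a *mode structure* and prove the following.

- **Memory.** For every mode structure, the worst-case number of memory states is exactly its *flag number* $N$, where memory is updated on transitions. The bound is attained by a game of size polynomial in the structure. If at most $k$ modes are active at once, then $2^d\le N\le k!/(k-2d)!$ for a parameter $d$ that we call the *crossing depth*. Both inequalities are sharp.
- **Classification.** Consider any hereditary class of mode structures. Solving its MT games is in P if $k$ is bounded, NP-complete if $d$ is bounded and $k$ is not, and PSPACE-complete otherwise. With one target per mode, the problem reduces to parity games if $d$ is bounded and is coNP-complete otherwise.
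- **Running time.** With one target per mode, time $N$ times a quasi-polynomial suffices. Conversely, every mode structure with $N\ge2$ can encode satisfiability on $\lfloor\log_2N\rfloor$ variables through a randomized reduction. Under the randomized Strong Exponential Time Hypothesis, the exponent of $N$ is therefore optimal along every polynomial-time constructible sequence of structures with $N=2^{r+o(r)}$.

The closest earlier result on memory is the formula of Dziembowski, Jurdziński and Walukiewicz [9] for Muller conditions. It is exact when states may be left unlabeled. An unlabeled state behaves as if every mode were active, so the formula gives $m$ for $m$ exclusive modes, where the correct value is $1$. Zielonka [17] characterized the memoryless Muller conditions on fully labeled graphs. Casares, Colcombet, Fijalkow and Lehtinen [5] use a separate part of a Zielonka-type tree at each state, and our upper bound on memory follows the same principle. Our algorithm adapts the recursion of [11, 15].

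Section 2 fixes notation and Section 3 introduces mode structures. Section 4 treats memory and running time, and Section 5 gives the classification. Section 6 compares several concrete structures and Section 7 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Mode-Target Formulas

We identify an atomic proposition with the set of states where it holds. A sequence of states satisfies $\Diamond\Box S$ if all but finitely many of its terms lie in $S$. An *MT formula* over a finite set $I$ of modes is

$$\varphi=\bigwedge_{i\in I}\Big(\Diamond\Box M_i\implies\bigvee_{j=1}^{t_i}\Diamond\Box T_{i,j}\Big),\qquad t_i\ge1 .$$

Mode $i$ is *persistent* in a sequence if $\Diamond\Box M_i$ holds, and *settled* if $\Diamond\Box T_{i,j}$ holds for some $j$. Thus $\varphi$ says that every persistent mode is settled. If every $t_i$ equals $1$, we call $\varphi$ *single-target* and write $T_i$ for $T_{i,1}$.

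### 2.2. Games

A game graph has a set $V=V_0\sqcup V_1$ of $n$ states and a set $E$ of edges, with at least one edge leaving each state. Player 0, the controller, moves from $V_0$, and player 1 moves from $V_1$. An *MT game* $G$ consists of a game graph, sets $M_i,T_{i,j}\subseteq V$, and the winning condition $\varphi$ for player 0. Unlike [1], we do not require the sets $M_i$ to be disjoint. We write $|G|$ for the length of the explicit description of the game. To *solve* $G$ is to decide whether player 0 has a winning strategy from a given state.

A *strategy with memory* $Q$ consists of an initialization $V\to Q$, an update $Q\times E\to Q$, and a choice of successor $Q\times V_0\to V$. It is *memoryless* if $|Q|=1$.

An object *recurs* in a play if it occurs infinitely often. We use three classical facts [10, 17].

1. A game whose winner depends only on the set of recurring states is determined.
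2. In a Rabin game, player 0 has a memoryless strategy that wins from its entire winning set. A Rabin condition is a list of pairs, each consisting of a set of good edges and a set of bad edges. It holds if, for some pair, a good edge recurs and no bad edge does. Subdividing the edges gives the usual formulation with states.
3. Solving Streett games, and hence single-target MT games, is in coNP.

In a parity game, player 0 wins if the least recurring priority is even. The randomized Strong Exponential Time Hypothesis (SETH), which goes back to [14], states that for every $\varepsilon>0$ there is $q$ such that $q$-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{(1-\varepsilon)\nu})$.

## 3. Overlapping Modes

### 3.1. Motivation

Two of the examples in [1] are a cruise controller with two modes and an air-fuel controller with four. A car has both, so its specification is the conjunction of the two MT formulas, and two modes are active at all times. One might try to restore exclusion by treating the eight combinations as modes. This changes the specification: an engine that keeps switching modes would release the cruise controller from its obligations.

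Submodes create a different kind of overlap. A fault mode may contain a sensor-fault mode with additional targets, which may have submodes of its own. Many modes are now active at once, but any two active modes are nested. We shall see that the first situation can require memory but remains tractable, while the second never requires memory but can be NP-hard.

### 3.2. Mode Structures and Their Parameters

**Definition 1 (Mode structure).** A *mode structure* on $I$ is a nonempty family $\mathcal C$ of subsets of $I$, called *configurations*. Its *overlap* is $k=\max_{c\in\mathcal C}|c|$. The configuration of a state $v$ is $c(v)=\{i:v\in M_i\}$. The *structure of a game* is $\{c(v):v\in V\}$, and the game is *over* $\mathcal C$ if its structure is contained in $\mathcal C$.

The games of [1] are those with $k\le1$.

A *flat* is an intersection of one or more configurations. The persistent modes of a play form a flat, namely the intersection of the recurring configurations. The least flat is $\bot=\bigcap\mathcal C$. If a set $x$ lies in some configuration, $\operatorname{cl}(x)$ denotes the least flat containing it. We write $x+i$ for $x\cup\{i\}$. A flat $y$ *covers* a flat $x$ if $x\subsetneq y$ and no flat lies strictly between them.

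Two observations will be used often. If $y$ covers $x$, then $y=\operatorname{cl}(x+i)$ for every $i\in y\setminus x$. If a flat $x$ omits a mode $i$, then some configuration contains $x$ and omits $i$.

**Definition 2 (Flag number).** A *flag* of a flat $z$ is a sequence $X=(x_0,\dots,x_h)$ of flats with $x_0=\bot$ and $x_h=z$, in which each term covers the previous one. The *rank* of $i\in z$ is $\operatorname{rk}_X(i)=\min\{p:i\in x_p\}$. Let $N(c)$ be the number of flags of $c$. The *flag number* of $\mathcal C$ is $N=\max_{c\in\mathcal C}N(c)$.

**Definition 3 (Crossing depth).** Let $a_1,b_1,\dots,a_r,b_r$ be modes that lie in a common configuration, and put $A_p=\{a_1,b_1,\dots,a_p,b_p\}$. They form a *crossing sequence* of length $r$ if for every $p\le r$ there are configurations $\alpha_p,\beta_p$, called *witnesses*, with

$$A_{p-1}+a_p\subseteq\alpha_p,\quad b_p\notin\alpha_p,\qquad A_{p-1}+b_p\subseteq\beta_p,\quad a_p\notin\beta_p .$$

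The *crossing depth* $d$ is the greatest length of a crossing sequence.

In words, neither of $a_p,b_p$ implies the other, even when all earlier modes of the sequence are active. The modes of a crossing sequence are distinct, so $2d\le k$. We have $d=0$ exactly when, of any two modes that can be active together, one implies the other. We call such a structure *nested*.

**Theorem 1.** *Every mode structure satisfies*

$$2^d\le N\le\frac{k!}{(k-2d)!}\le k^{2d}.$$

*For all $k\ge2d$, each of the first two inequalities is an equality for some structure with overlap $k$ and crossing depth $d$.*

*Proof.* See Appendix B. ∎

The upper bound depends neither on the total number of modes nor on the number of configurations. Its proof cuts a flag into at most $d$ pieces, each determined by two modes, followed by a final piece that involves no choice.

## 4. Solving Games with Overlapping Modes

### 4.1. Memory of Winning Strategies

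The index appearance record for Streett games [4] stores a permutation of all the modes. We store only a flag of the current configuration.

Let $X=(x_0,\dots,x_h)$ be a flag and let $c'$ be the next configuration. The flats $x_p\cap c'$ form a chain. Let $\operatorname{upd}(X,c')$ be a flag of $c'$ containing this chain, chosen by a fixed rule. One can be computed in polynomial time, since the covers of $x$ are the minimal flats of the form $\operatorname{cl}(x+i)$ with $i\notin x$. If $X$ is already a flag of $c'$, the update leaves it unchanged. Put

$$\rho(X,c')=\max\{p:x_p\subseteq c'\}.$$

**Lemma 2.** *Consider a play with configurations $c_0,c_1,\dots$ and set of persistent modes $z$. Let $X_0$ be any flag of $c_0$ and let $X_{s+1}=\operatorname{upd}(X_s,c_{s+1})$. Then some flag $(x_0,\dots,x_p)$ of $z$ is an initial segment of $X_s$ for all large $s$, and $\liminf_s\rho(X_s,c_{s+1})=p$.*

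*Proof.* By induction on $s$, the flag $X_s$ contains $c_r\cap\dots\cap c_s$ for all $r\le s$. Choose $r$ so that only recurring configurations appear from time $r$ on. Then $z$ belongs to $X_s$ for some $s\ge r$. The flats $x_0,\dots,x_p=z$ of this flag lie in every later configuration. They therefore form an initial segment of every later flag, and $\rho\ge p$ from then on.

Suppose that $\rho>p$ at all large times. Then the flat following $z$ is eventually constant and lies in every recurring configuration. It is thus contained in $z$, a contradiction. ∎

We call $X_s$ the *tracked flag*. The *flag product* of a game has states $(v,X)$, where $X$ is a flag of $c(v)$, and $(v,X)$ has the same owner as $v$. Each edge $(v,v')$ gives an edge from $(v,X)$ to $(v',\operatorname{upd}(X,c(v')))$. Once an initial flag is fixed, the plays and strategies of the product correspond to those of the game.

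**Theorem 3.** *Let $\mathcal C$ be a mode structure with flag number $N$.*

1. *In every MT game over $\mathcal C$, player 0 has a strategy with $N$ memory states that wins from its entire winning set.*
2. *Some single-target game over $\mathcal C$ with $O(k^2+|\mathcal C|)$ states has a state from which player 0 wins, but not with fewer than $N$ memory states.*

*Proof.* See Appendix C. ∎

The worst-case memory is therefore independent of the number of targets. By Theorem 1, memoryless controllers suffice for all games over $\mathcal C$ exactly when $\mathcal C$ is nested.

### 4.2. Computing the Winning Set

Let $\tau=\max_{v\in V}\prod_{i\in c(v)}t_i$. This is the largest number of ways to select one target for each active mode.

**Theorem 4.** *An MT game over a structure with overlap $k$ and flag number $N$ can be solved in polynomial space and in time*

$$N\,\tau\cdot|G|^{O(1)}\cdot\min\{4^k,\ |G|^{O(\log(k+2))}\}.$$

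*Proof.* See Appendix D. ∎

The algorithm explores a tree whose levels alternately extend a flag and select targets for the modes just added. For single-target games there is also a direct reduction.

**Proposition 5.** *The flag product of a single-target game is a parity game with at most $nN$ states and at most $2k+2$ priorities, placed on edges. It can be constructed in time polynomial in $N$ and $|G|$.*

*Proof.* Consider an edge from $(v,X)$ to $(v',X')$ and let $\rho=\rho(X,c(v'))$. If $v'\notin T_i$ for some $i\in x_\rho$, give the edge priority $2q+1$, where $q$ is the least rank in $X$ of such a mode. Otherwise give it priority $2\rho+2$.

Take $z$ and $p$ from Lemma 2. Late in the play, all even priorities are at least $2p+2$, and a priority is at most $2p+1$ exactly when the target of a mode in $z$ is missed. If some mode in $z$ is unsettled, the least recurring priority is therefore odd. Otherwise it equals $2p+2$, since edges with $\rho=p$ recur. ∎

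### 4.3. A Matching Lower Bound

The factor $N$ in Theorem 4 reflects hardness that is present in every mode structure.

**Proposition 6.** *There is a randomized polynomial-time algorithm that takes a mode structure $\mathcal C$ with $N\ge2$ and a CNF formula $\psi$ on $\nu\le\log_2N$ variables. It outputs a single-target game with structure $\mathcal C$ and an initial state. If $\psi$ is unsatisfiable, player 0 wins. If $\psi$ is satisfiable, then with probability at least $1/2$ the output is a game that player 1 wins.*

*Proof.* See Appendix E. ∎

Casares et al. [6] encode comparisons within a permutation by states of a Rabin game. For a general structure, only some orders of the modes are available, and they may have ties. The proof deals with this in two steps. First, strict comparisons within a flag are expressed by small monotone formulas in the non-strict ones, so the game can evaluate any circuit on a flag. Second, a random hash turns flags into truth assignments.

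**Theorem 7.** *Let $\mathcal C_1,\mathcal C_2,\dots$ be mode structures such that $\mathcal C_r$ is computable in time polynomial in $r$ and has flag number $N_r=2^{r+o(r)}$. Single-target games over $\mathcal C_r$ can be solved in time $N_r|G|^{O(\log|G|)}$. Under randomized SETH, there is no $\varepsilon>0$ for which an algorithm solves them, for all $r$, in time $N_r^{1-\varepsilon}|G|^{O(\log|G|)}$.*

*Proof.* The upper bound is Theorem 4. Suppose that the faster algorithm exists, with $\varepsilon<1$. Given a $q$-CNF formula on $\nu$ variables, put $r=\lceil(1+\varepsilon/2)\nu\rceil$. For large $\nu$ we have $2^\nu\le N_r\le2^{(1+\varepsilon)\nu}$. For fixed $q$, Proposition 6 produces games of size polynomial in $\nu$. A constant number of independent trials then decides satisfiability with bounded error in time $2^{(1-\varepsilon^2)\nu+o(\nu)}$. Since $q$ is arbitrary, this contradicts randomized SETH. ∎

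## 5. Classifying Mode Structures

A class $\mathfrak F$ of mode structures is *hereditary* if it is closed under renaming modes, deleting configurations while keeping at least one, and deleting modes. Deleting a mode removes it from $I$ and from every configuration. Mutual exclusion defines a hereditary class, and so does nesting.

Let $\mathrm{MT}(\mathfrak F)$ be the problem of solving games whose structure belongs to $\mathfrak F$, and let $\mathrm{MT}_1(\mathfrak F)$ be its single-target restriction. Membership in $\mathfrak F$ is a promise on the input and need not be decidable. Hardness is under deterministic polynomial-time many-one reductions that respect this promise.

**Theorem 8.** *Let $\mathfrak F$ be hereditary.*

1. *If the overlap is bounded on $\mathfrak F$, then $\mathrm{MT}(\mathfrak F)$ is in P.*
2. *If the crossing depth is bounded and the overlap is not, then $\mathrm{MT}(\mathfrak F)$ is NP-complete.*
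3. *If the crossing depth is unbounded, then $\mathrm{MT}(\mathfrak F)$ is PSPACE-complete.*

*Both hardness results hold with at most two targets per mode.*

*Proof.* Theorem 4 gives membership in PSPACE. It also gives part 1, because $N\le k!$ and $\tau\le|G|^k$.

Suppose that the crossing depth is at most a constant $d$. By Theorems 1 and 3, it suffices to guess a strategy with at most $|G|^{2d}$ memory states. Form the graph of pairs of a state and a memory state that are reachable under this strategy. The strategy loses exactly when, for some $i$, the restriction of this graph to $M_i$ has a strongly connected component that contains a cycle and lies in none of the targets $T_{i,j}$. This can be checked in polynomial time, so the problem is in NP.

Hardness is proved in Appendix F. ∎

**Theorem 9.** *Let $\mathfrak F$ be hereditary. If the crossing depth is bounded on $\mathfrak F$, then $\mathrm{MT}_1(\mathfrak F)$ reduces in polynomial time to parity games. Otherwise it is coNP-complete.*

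*Proof.* The reduction follows from Theorem 1 and Proposition 5. Membership in coNP was recalled in Section 2, and hardness is proved in Appendix F. ∎

Parity games cannot be avoided here. Given priorities on states, let $M_i$ be the states of priority greater than $2i$, and let $T_i$ be those of priority different from $2i+1$. These modes are nested, and the MT formula is the parity condition.

A recent preprint of Comin, building on work of OpenAI, gives a deterministic polynomial-time algorithm for parity games [8, Theorem 1]. With that result, Theorem 9 becomes a dichotomy between P and coNP-complete. None of our proofs uses it.

## 6. Comparison of Examples

The following table gives the overlap and the exact worst-case memory for several kinds of modes.

| Modes | Overlap $k$ | Memory $N$ |
|---|---|---|
| Mutually exclusive | at most $1$ | $1$ |
| Nested | arbitrary | $1$ |
| $r$ independent subsystems, each in exactly one of at least two modes | $r$ | $r!$ |
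| Closed cells of a rectangular grid in $\mathbb R^q$, at least two per axis | $2^q$ | $2^q\,q!$ |
| Prerequisites given by a partial order on $I$ | $\lvert I\rvert$ | number of linear extensions |

For independent subsystems, every subset of a configuration is a flat. The car of Section 3.1 thus needs at most one bit of memory, and some plants with the same modes do need that bit. For the grid, a configuration is the set of cells containing a point. A flag at an interior vertex chooses one adjacent cell and then an order of the axes.

For prerequisites, the configurations are the down-sets of the order. Keeping only $I$ and the complements of the principal up-sets gives the same flats and the same $N$. Since counting linear extensions is #P-complete [3], computing the worst-case memory of a given mode structure is #P-hard.

Finally, suppose that the modes are thresholds on a single real signal $\theta$. If all have the form $\theta\le\text{const}$, they are nested. The games are then NP-complete and have memoryless controllers. If lower thresholds are also allowed, the modes

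$$a_p=[\theta\le r-p],\qquad b_p=[\theta\ge p-r],\qquad 1\le p\le r,$$

form a crossing sequence. They all hold at $\theta=0$, and witnesses occur at $\theta=\mp(r-p+1)$. The games become PSPACE-complete, and games of size polynomial in $r$ can require $2^r$ memory states.

## 7. Conclusions

The two benefits of mutually exclusive modes have different causes. Controllers are memoryless because the crossing depth is zero, and the games are tractable because the overlap is bounded. These two parameters classify every hereditary relaxation of mutual exclusion, and the flag number gives the exact worst-case memory for each individual structure.

Our matching bounds on running time concern single-target games. For several targets, we have not shown that the full product $N\tau$ in Theorem 4 is necessary.

## Appendix A. Preliminary Lemmas

**Lemma 10.** *If $X\ne Y$ are flags of a configuration $c$, there are $i,j\in c\setminus\bot$ with $\operatorname{rk}_X(i)<\operatorname{rk}_X(j)$ and $\operatorname{rk}_Y(j)<\operatorname{rk}_Y(i)$.*

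*Proof.* Let $p$ be the first position where the flags differ. Then $x_p$ and $y_p$ are distinct covers of the same flat, so they are incomparable. Take $i\in x_p\setminus y_p$ and $j\in y_p\setminus x_p$. ∎

The proof also shows that distinct flags of $c$ in a subfamily of $\mathcal C$ extend to distinct flags of $c$ in $\mathcal C$. Hence deleting configurations does not increase $N$.

Fix a configuration $c^*\ne\bot$ and put $U=c^*\setminus\bot$. A *comparison game* is a single-target game with three kinds of states.

- *Inner states* have configuration $c^*$ and lie in all targets. They induce an acyclic graph, and their edges lead to inner states or to tests. One of them is the *hub*, where the play starts.
- A *test* $[i\preceq j]$, with $i,j\in U$, has configuration $c^*$ and lies in every target except $T_j$. From it, player 1 chooses a return state $\langle c\rangle$ with $i\notin c$. One exists because $i\notin\bot$.
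- For every $c\in\mathcal C$, the *return state* $\langle c\rangle$ has configuration $c$, lies in all targets, and has a single edge to the hub.

A play is a sequence of *rounds* from the hub to the hub, each containing one test. The test $[i\preceq j]$ *holds* in a flag $X$ of $c^*$ if $\operatorname{rk}_X(i)\le\operatorname{rk}_X(j)$, and *fails* otherwise. The tracked flag does not change between the hub and the test.

**Lemma 11.** *The following hold in every comparison game.*

1. *A play in which every test holds in the currently tracked flag is won by player 0.*
2. *Let $X$ be a fixed flag of $c^*$. If player 1 can make the test of every round fail in $X$, then player 1 can choose the return states so as to win.*

*Proof.* (1) Let $z$ be the set of persistent modes and suppose that $j\in z$ is unsettled. Then some test $[i\preceq j]$ recurs. By Lemma 2, $z$ eventually belongs to the tracked flag. Since the test holds and $j\in z$, we get $i\in z$. But every visit to this test is followed by a configuration omitting $i$, a contradiction.

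(2) At a failing test $[i\preceq j]$, the flat $x_{\operatorname{rk}_X(j)}$ omits $i$. Player 1 chooses a configuration that contains this flat and omits $i$. Among the recurring tests $[i\preceq j]$, take one with $\operatorname{rk}_X(j)$ least. All recurring configurations contain this mode $j$, so it is persistent and unsettled. ∎

## Appendix B. Proof of Theorem 1

**Lower bound.** Take a crossing sequence of length $d$ inside a configuration $c$. The witnesses show that $\operatorname{cl}(A_{p-1}+a_p)$ and $\operatorname{cl}(A_{p-1}+b_p)$ are incomparable. Both lie between $\operatorname{cl}(A_{p-1})$ and $\operatorname{cl}(A_p)$. Choosing one of them for each $p$ gives a chain, which extends to a flag of $c$. The $2^d$ choices give distinct flags.

**Upper bound.** Write $(u)_h=u!/(u-h)!$. On the range $0\le h\le u$, this is at least $1$ and is nondecreasing in both arguments.

Fix a configuration $c$. For flats $x\subseteq y$, let $[x,y]$ be the set of flats between them. For a flat $x\subseteq c$, let

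- $f(x)$ be the number of sequences of successive covers from $x$ to $c$;
- $u(x)=|c\setminus x|$;
- $e(x)$ be the greatest length of a crossing sequence in $c$ that has witnesses all containing $x$.

The modes of such a sequence lie outside $x$, so $2e(x)\le u(x)$. We prove by induction on $u(x)$ that

$$f(x)\le(u(x))_{2e(x)}.\tag{1}$$

If $[x,c]$ is a chain, then $f(x)=1$ and (1) holds. Otherwise, consider a sequence of covers $x=x_0\subset\dots\subset x_h=c$. Let $q$ be least such that $[x,x_q]$ is not a chain. Then $q\ge2$. Call $(x_0,\dots,x_q)$ the *head* of the sequence.

Choose $i\in x_{q-1}\setminus x_{q-2}$ and $j\in x_q\setminus x_{q-1}$. Since $[x,x_{q-1}]$ is a chain, it consists exactly of $x_0,\dots,x_{q-1}$. Consequently $x_{q-1}=\operatorname{cl}(x+i)$. Also $x_q=\operatorname{cl}(x_{q-1}+j)$. The pair $(i,j)$ therefore determines the head, and there are at most $u(x)(u(x)-1)$ heads.

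Now take incomparable flats $y,y'\in[x,x_q]$, and modes $a\in y\setminus y'$ and $b\in y'\setminus y$. Some configuration contains $y$ and omits $b$, and another contains $y'$ and omits $a$. With these witnesses, $(a,b)$ can be placed in front of any crossing sequence in $c$ whose witnesses contain $x_q$. Thus $e(x_q)\le e(x)-1$. Since $u(x_q)\le u(x)-2$, induction gives

$$f(x_q)\le(u(x)-2)_{2e(x)-2}.$$

Multiplying by the number of heads proves (1). Taking $x=\bot$ gives $N(c)\le(k)_{2d}$.

**Sharpness.** Let $|I|=k$, and let $\mathcal C$ consist of $I$ and all its subsets of size at most $2d$. Then $N=(k)_{2d}$, and any $2d$ distinct modes form a crossing sequence. A witness for a further pair would be a proper subset of $I$ with at least $2d+1$ elements. So the crossing depth is $d$.

For the lower bound, take the configurations $A_d$ and $A_{p-1}+a_p$, $A_{p-1}+b_p$ for $1\le p\le d$, and add $k-2d$ modes that are always active. There are $2^d$ flags of the largest configuration. The crossing depth is at least $d$ by construction, and at most $d$ by the lower bound already proved. ∎

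## Appendix C. Proof of Theorem 3

**Upper bound.** Mark the edge of the flag product from $(v,X)$ to $(v',X')$ with the flat $x_{\rho(X,c(v'))}$. By Lemma 2, the set of persistent modes is the unique flat that recurs as a mark and is contained in all recurring marks.

For each flat $z$ and each selection $\sigma\in\prod_{i\in z}\{1,\dots,t_i\}$, define a Rabin pair. Its good edges are those marked $z$. Its bad edges are those whose mark does not contain $z$, together with those for which $v'\notin T_{i,\sigma(i)}$ for some $i\in z$. A play satisfies this pair exactly when its set of persistent modes is $z$ and each $i\in z$ settles in target $\sigma(i)$. The Rabin condition is therefore equivalent to $\varphi$.

Player 0 has a memoryless strategy in the product that wins from its whole winning set. Number the flags of each configuration $c$ from $1$ to $N(c)$, and store the number of the tracked flag. This number and the edge just taken determine the next number. We obtain a strategy with $N$ memory states in the original game.

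**Lower bound.** If $N=1$, take a single looping state that lies in all targets. Otherwise choose $c^*$ with $N(c^*)=N$. We use the following comparison game, modeled on Horn's example for Streett games [12]. At the hub, player 1 chooses a pair of distinct modes $\{i,j\}\subseteq U$. Player 0 answers with $[i\preceq j]$ or $[j\preceq i]$. The game has $O(k^2+|\mathcal C|)$ states. One of the two answers holds in the tracked flag, so player 0 wins by Lemma 11(1).

Consider a winning strategy with memory $Q$. The memory state at the hub determines an answer for every pair. Say that it *fits* a flag $X$ of $c^*$ if all these answers hold in $X$. If no memory state fits $X$, player 1 can elicit a test failing in $X$ in every round, and defeats the strategy by Lemma 11(2). So every flag of $c^*$ is fitted by some memory state. By Lemma 10, no memory state fits two flags. Hence $|Q|\ge N$. ∎

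## Appendix D. Proof of Theorem 4

We work with the structure of the game itself. It has at most $n$ configurations, and its flag number is at most $N$ by Appendix A.

**The tree.** A node $u$ consists of an owner, a flag $(x_0,\dots,x_p)$ of some flat, and a selection $\sigma$ of targets. The selection is defined on $x_{p-1}$ if the owner is player 1, where $x_{-1}=\varnothing$, and on $x_p$ if the owner is player 0. Put

$$S_u=\{v: x_p\subseteq c(v),\ v\in T_{i,\sigma(i)}\text{ for all }i\in\operatorname{dom}\sigma\}.$$

The root belongs to player 1 and has flag $(\bot)$, so its set is $V$. Owners alternate along each branch. The children of a player 1 node extend $\sigma$ to $x_p$ in all possible ways. The children of a player 0 node extend the flag by a cover of $x_p$. The tree has depth at most $2k+1$. It has at most $nN\tau$ leaves, because maximal flats are configurations.

The tree has the following property.

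> $(*)$ A play that satisfies $\Diamond\Box S_u$, and satisfies $\Diamond\Box S_w$ for no child $w$ of $u$, is won by the owner of $u$.

At a player 1 node, such a play has a mode in $x_p\setminus x_{p-1}$ that is persistent and unsettled. At a player 0 node, the persistent modes form a flat containing $x_p$ but no cover of it. This flat equals $x_p$, and all its modes are settled.

**The recursion.** We apply the recursion of [15] to this tree. It was extended to Zielonka trees in [11]. We include a proof so that the bound can be read off in our parameters.

A *subgame* is a set $H\subseteq V$ in which every state has a successor. Let $o$ be a player and $\bar o$ the opponent. The attractor $\operatorname{Attr}_o^H(W)$ is the set from which $o$ can force a visit to $W$ within $H$. A set $D\subseteq H$ is *$o$-closed* in $H$ if $o$ can keep the play in $D$. It is an *$o$-dominion* if $o$ can also win from all its states while doing so. We use these standard facts.

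- **(F1)** The complement of an $\bar o$-attractor is $o$-closed. An $o$-closed set is a subgame, and its $o$-closed subsets are $o$-closed in $H$.
- **(F2)** If $D$ is an $o$-dominion and $H'$ is $\bar o$-closed in $H$, then $D\cap H'$ is an $o$-dominion in $H'$.
- **(F3)** An $o$-closed set disjoint from $W$ is disjoint from $\operatorname{Attr}_{\bar o}^H(W)$.

Let $H\subseteq S_u$ be a subgame, let $o$ own $u$, and let $\ell=(\ell_0,\ell_1)$ be a pair of nonnegative integers. Write $\ell^-$ for $\ell$ with $\ell_{\bar o}$ decreased by one. The procedure $\operatorname{Solve}(H,u,\ell)$ is as follows.

1. If $\ell_{\bar o}=0$, return $H$.
2. Let $H_1=\operatorname{Solve}(H,u,\ell^-)$.
3. For each child $w$, let $H_w=H_1\setminus\operatorname{Attr}_o^{H_1}(H_1\setminus S_w)$ and $W_w=\operatorname{Solve}(H_w,w,\ell)$.
4. Let $H_2=H_1\setminus\operatorname{Attr}_{\bar o}^{H_1}(\bigcup_wW_w)$.
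5. Return $\operatorname{Solve}(H_2,u,\ell^-)$.

We claim that the result is $o$-closed in $H$, contains every $o$-dominion with fewer than $2^{\ell_o}$ states, and avoids every $\bar o$-dominion with fewer than $2^{\ell_{\bar o}}$ states. We argue by induction on the recursion. The case $\ell_{\bar o}=0$ is immediate, and closedness follows from (F1).

*Dominions of the owner.* Let $D$ be an $o$-dominion with $|D|<2^{\ell_o}$. By induction, $D\subseteq H_1$. By (F2), $D\cap H_w$ is an $o$-dominion in $H_w$, so it avoids $W_w$. By (F3), $D\subseteq H_2$, and step 5 retains it.

*Dominions of the opponent.* Let $D$ be an $\bar o$-dominion with $|D|<2^{\ell_{\bar o}}$. We first build $\bar o$-dominions $\varnothing=D_0\subset\dots\subset D_r=D$ of $H$ with

$$D_{s+1}=\operatorname{Attr}_{\bar o}^{D}(D_s\cup R_s),$$

where $D_s\cup R_s$ is also an $\bar o$-dominion and $R_s\subseteq S_w$ for some child $w$.

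Suppose that $B=D\setminus D_s$ is nonempty. By (F1) and (F2), player $\bar o$ wins everywhere in the subgame $B$. For each child $w$, put $B_w=B\setminus\operatorname{Attr}_o^B(B\setminus S_w)$.

If $o$ won everywhere in every $B_w$, it could win in $B$ by treating the children cyclically. While treating $w$, it follows its winning strategy inside $B_w$ and its attractor strategy outside. After a visit to $B\setminus S_w$, it passes to the next child. The play either ends up following a winning strategy in one $B_w$, or leaves every $S_w$ infinitely often and is won by $(*)$. If there are no children, $(*)$ applies directly.

By determinacy, $\bar o$ therefore has a nonempty winning set $R_s$ in some $B_w$. As $B_w$ is $\bar o$-closed in $B$, this is an $\bar o$-dominion in $B$. In $H$, player $o$ can leave it only by entering $D_s$. So $D_s\cup R_s$ and $D_{s+1}$ are $\bar o$-dominions in $H$, which completes the construction.

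Let $s$ be greatest with $|D_s|<2^{\ell_{\bar o}-1}$. By induction, $H_1$ avoids $D_s$, and we are done if $s=r$. Otherwise (F2) shows that $R_s\cap H_1=(D_s\cup R_s)\cap H_1$ is an $\bar o$-dominion in $H_1$. It lies in $S_w$, hence in $H_w$ by (F3), and hence in $W_w$ by induction.

Thus $H_2$ avoids $D_s\cup R_s$. Since $D$ is $\bar o$-closed, $D_{s+1}\subseteq\operatorname{Attr}_{\bar o}^H(D_s\cup R_s)$, so $H_2$ avoids $D_{s+1}$ by (F3). The $\bar o$-dominion $D\cap H_2$ of $H_2$ then has fewer than $2^{\ell_{\bar o}-1}$ states, and step 5 removes it. This proves the claim.

**Complexity.** Let $\lambda=\lfloor\log_2n\rfloor+1$. The call on $V$ and the root with $\ell=(\lambda,\lambda)$ returns the winning set of player 1. A call at a given node is reached by a fixed sequence of at most $2k+1$ descents, interleaved with at most $2\lambda$ decrements. Each decrement comes from step 2 or step 5. The number of calls at that node is therefore at most

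$$4^\lambda\binom{2k+2+2\lambda}{2\lambda}\le4n^2\min\{16n^2\,4^k,\ (2k+3)^{2\lambda}\}.$$

Each call accounts for polynomial work, and the tree has at most $(2k+2)nN\tau$ nodes. This gives the time bound. Children can be generated one at a time and the recursion has depth $O(k+\lambda)$, so polynomial space suffices. ∎

## Appendix E. Proof of Proposition 6

Fix a configuration $c^*\ne\bot$. For a flag $X$ of $c^*$, let $\gamma(X)\in\{0,1\}^{U\times U}$ record which tests hold in $X$. The map $\gamma$ is injective by Lemma 10.

**Removing negations.** For every flag $X$ of $c^*$ and all $i,j\in U$, we claim that

$$\neg[j\preceq i]\iff\bigvee_{\substack{c\in\mathcal C\\ i\in c,\ j\notin c}}\ \bigwedge_{l\in c^*\setminus c}[i\preceq l].\tag{2}$$

Let $p=\operatorname{rk}_X(i)\ge1$. The left side says that $j\notin x_p$. If it holds, choose $c\supseteq x_p$ omitting $j$. Every $l\in c^*\setminus c$ has rank greater than $p$, so the right side holds.

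Conversely, suppose that $c$ satisfies the right side. Every mode of rank less than $p$ lies in $c$, and so does $i$. Hence $x_p=\operatorname{cl}(x_{p-1}+i)\subseteq c$, and $j\notin x_p$.

Given a Boolean circuit $\Gamma$ on the tests, push its negations to the inputs and substitute (2). This gives, in polynomial time, a circuit of conjunctions, disjunctions and constants that agrees with $\Gamma$ on every $\gamma(X)$.

**Evaluating the circuit.** Make the gates the inner states of a comparison game, with edges from each gate to its inputs and from the hub to the output. Player 0 owns the disjunctions and player 1 the conjunctions. Represent the constants by two additional absorbing states with configuration $c^*$. The state for true lies in all targets and the state for false lies in none, so they are won by player 0 and player 1, respectively.

Suppose that $\Gamma(\gamma(X))=1$ for every $X$. In each round, player 0 keeps to gates that are true in the tracked flag. It wins by reaching the true constant or by Lemma 11(1). Suppose instead that $\Gamma(\gamma(X))=0$ for some $X$. Player 1 keeps to gates that are false in this flag. It wins by reaching the false constant or by Lemma 11(2).

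**Hashing.** Choose a uniformly random affine map $g:\mathbb F_2^{U\times U}\to\mathbb F_2^\nu$ and put $\Gamma=\neg\psi\circ g$. If $\psi$ is unsatisfiable, player 0 wins for every $g$.

Suppose that $\psi(a)=1$ and $N(c^*)=N$. Let $Z$ count the flags with $g(\gamma(X))=a$. The values of $g$ at distinct points are uniform and pairwise independent. Hence $\mu=\mathbb E Z=N2^{-\nu}\ge1$ and $\mathbb EZ^2\le\mu+\mu^2$. By the Cauchy–Schwarz inequality,

$$\Pr[Z>0]\ge\frac{\mu^2}{\mu+\mu^2}\ge\frac12 .$$

Whenever $Z>0$, player 1 wins.

The reduction does not need to know which configuration attains $N$. It builds the game for every configuration $c^*\ne\bot$ and adds an initial state, with any configuration in $\mathcal C$, from which player 1 chooses a hub. ∎

## Appendix F. Hardness in Theorems 8 and 9

### Unbounded overlap

If the overlap is unbounded, then $\mathfrak F$ contains the structure $\{I\}$ for every finite $I$. We use the standard clause game, as for Rabin games [10].

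Take a CNF formula with variable set $I$. All modes are always active, and each has two targets. Player 1 chooses a clause, player 0 chooses one of its literals, and the play returns to the start. The positive literal of variable $i$ lies outside $T_{i,1}$ and the negative literal lies outside $T_{i,2}$. All other target memberships hold. Thus player 0 wins a play exactly when no two opposite literals recur.

A satisfying assignment gives a winning strategy. Conversely, if player 0 wins, it has a memoryless winning strategy by Theorem 3. Player 1 may cycle through all clauses, so the literals chosen by this strategy are consistent and satisfy the formula. This proves NP-hardness.

### Unbounded crossing depth

We first show that long crossing sequences can be produced efficiently.

**Lemma 12.** *If $\mathfrak F$ is hereditary and has unbounded crossing depth, there is an algorithm that, in time polynomial in $r$, outputs a structure in $\mathfrak F$ together with a crossing sequence of length $r$ and its witnesses.*

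*Proof.* In a crossing sequence with fixed witnesses, color each pair of indices $p<q$ by the truth values of

$$a_q\in\alpha_p,\qquad b_q\in\alpha_p,\qquad a_q\in\beta_p,\qquad b_q\in\beta_p .$$

A subsequence of the pairs $(a_p,b_p)$ is again a crossing sequence. By Ramsey's theorem, structures in $\mathfrak F$ contain monochromatic crossing sequences of every length. One of the sixteen colors occurs for infinitely many lengths, and hence for all lengths. Fix this color.

Take such a sequence of length $r$. Delete all other modes, and all configurations except the witnesses and one containing the whole sequence. Up to renaming, the resulting member of $\mathfrak F$ is determined by $r$ and the fixed color. The algorithm writes it down. ∎

We now adapt the reduction of Hunter and Dawar [13] to an arbitrary crossing sequence. It is PSPACE-complete to decide formulas

$$\forall\xi_1\exists\eta_1\cdots\forall\xi_r\exists\eta_r\ \psi,$$

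where $\psi$ is in disjunctive normal form. Say that player 1 owns the variables $\xi_p$ and player 0 owns the variables $\eta_p$. Take the structure from Lemma 12, with modes $a_1,b_1,\dots,a_r,b_r$, and let $c^*$ be the configuration containing all of them. Give each $a_p$ two targets and each $b_p$ one.

**The game.** At the initial state, player 0 chooses a term of $\psi$. Player 1 then chooses a literal of that term. These choices are made at states with configuration $c^*$. Each literal leads along its own path back to the initial state. The first state of the path is as follows.

| Literal | Configuration | Targets missed |
|---|---|---|
| $\xi_p$ | $\alpha_p$ | both targets of $a_p$ |
| $\neg\xi_p$ | $\beta_p$ | the target of $b_p$ |
| $\eta_p$ | $c^*$ | the first target of $a_p$ |
| $\neg\eta_p$ | $c^*$ | the second target of $a_p$ |

The path continues through states with configurations $\alpha_{p+1},\beta_{p+1},\dots,\alpha_r,\beta_r$. No target is missed except as listed in the table. The game has polynomial size and its structure belongs to $\mathfrak F$.

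**The winner of a play.** Let $\zeta$ be the first variable, in quantifier order, that has a recurring literal. We claim that *the owner of $\zeta$ wins the play if and only if exactly one literal of $\zeta$ recurs.*

Let $p$ be the index of $\zeta$. Modes of smaller index are settled, because their targets are missed only finitely often. Modes of larger index are not persistent, because the paths of $\zeta$ leave each of them. Only $a_p$ and $b_p$ remain. Both are active at the choice states and on the paths of all variables after $\xi_p$.

Suppose that $\zeta=\xi_p$. If both its literals recur, neither mode is persistent and player 0 wins. If only $\xi_p$ recurs, then $a_p$ is persistent and unsettled. If only $\neg\xi_p$ recurs, the same holds for $b_p$. Player 1 wins in these two cases.

Suppose that $\zeta=\eta_p$. Both modes are persistent and $b_p$ is settled. The mode $a_p$ is settled exactly when only one literal of $\eta_p$ recurs. This proves the claim.

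**Strategies.** Let $o=0$ if the quantified formula is true and $o=1$ otherwise. Player $o$ has functions that assign each of its variables from the earlier variables of the opponent. These functions always make $\psi$ true if $o=0$, and always make it false if $o=1$.

Player $o$ maintains values for the opponent's variables and completes them by these functions. If $o=0$, it chooses a true term, so the literal played is true in the current assignment. If $o=1$, it chooses a false literal in the term offered. Whenever the literal played belongs to a variable of the opponent, player $o$ then flips its stored value of that variable.

If the opponent owns $\zeta$, the literals of $\zeta$ that are played alternate in sign. Both recur, so $o$ wins. If $o$ owns $\zeta$, the stored values of all earlier variables of the opponent are eventually constant, and so is the value of $\zeta$. Only one of its literals recurs, and again $o$ wins.

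Player 0 therefore wins exactly when the quantified formula is true. This proves PSPACE-hardness in Theorem 8.

Finally, omit the variables $\eta_p$ and give each $a_p$ a single target, missed at the literal $\xi_p$. The same argument shows that player 0 wins exactly when $\psi$ is a tautology. This proves coNP-hardness in Theorem 9. ∎
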